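# Near-optimal generalization bounds for ranking on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract** The vertices of a graph can be ranked from labeled examples by minimizing a pair-wise hinge loss with a Laplacian regularizer. Stability bounds for this algorithm depend on the largest diagonal entry of the Laplacian pseudo-inverse, which can be quadratic in the number of vertices. Here we prove a bound in which any number of leading kernel eigenvalues can be discarded, at a cost that depends only on how many are discarded. On every graph, for every regularization parameter and every margin at most one, the bound gives the worst-case generalization gap of the margin loss to within a factor $O(\sqrt{\ln m})$, where $m$ is the sample size. For fixed parameters, it yields a gap of order $(n^2/m^3)^{1/5}+m^{-1/2}$ on all connected unweighted graphs with $n$ vertices, and $(n/m^2)^{1/3}+m^{-1/2}$ on regular ones. Both rates are sharp up to constants. On both classes, the stability bounds can be vacuous for all $m\le n$.

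**Keywords** Graphs · Ranking · Generalization bounds · Algorithmic stability · Graph regularization

## 1 Introduction

Many ranking tasks come with a graph. Candidate genes are prioritized using an interaction network, and compounds are screened using a chemical similarity graph. Labels are costly in such applications, so one wants guarantees that apply when the number of examples $m$ is much smaller than the number of vertices $n$.

Agarwal (2010) developed a Laplacian-regularized algorithm for these tasks and analyzed it through algorithmic stability (Bousquet and Elisseeff 2002; Agarwal and Niyogi 2009). Its stability coefficient has order $\beta=\kappa_0/(\gamma\lambda m)$, where $\kappa_0$ is the largest diagonal entry of the Laplacian pseudo-inverse, $\lambda$ is the regularization parameter and $\gamma$ is a margin. The resulting generalization bound contains a term of order $\beta\sqrt{m\ln(1/\delta)}$.

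Stability theory has since advanced considerably. Building on Feldman and Vondrák (2019) and Bousquet et al. (2020), Lei et al. (2020) reduced this term to $\beta\ln m\ln(1/\delta)$ for pair-wise losses. Nguyen-Cung and Nguyen (2026a, 2026b) removed the factor $\ln m$ from the underlying moment inequality, and the term $\beta\ln(1/\delta)$ is optimal for general stable algorithms (see also Dewasurendra 2026). All these bounds are at least of order $\beta$. Already on a cycle, $\kappa_0$ has order $n$, so with fixed parameters they tend to zero only when $m\gg n$.

In this paper we identify the graph quantity that governs the generalization gap of this algorithm. For labels in $[0,M]$ and every $k\le m$, we bound the gap by a constant times

$$\frac{\kappa_k}{\gamma\lambda m}+M\sqrt{\frac{k\ln(em/k)+\ln(2/\delta)}{m}},$$

where $\kappa_k$ is the worst-case trace of the kernel after its $k$ largest eigenvalues are removed. We then prove a lower bound, valid on each individual graph, that nearly matches the best choice of $k$. On the cycle, $m\gg\sqrt n$ examples suffice.

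Our results differ from earlier bounds involving the kernel spectrum. The leave-one-out analysis of Johnson and Zhang (2007) pays for the whole trace, which on a cycle is no better than $\kappa_0$. Localized bounds (Bartlett et al. 2005; for ranking, Rejchel 2012) concern the excess risk in the loss being minimized, under variance conditions. Uniform bounds over a ball of functions have been used for graph ranking by Saha et al. (2018) in a different sampling model; Sect. 3 compares our bound with that approach.

Our proof draws on two existing ideas. A regularized minimizer stays near a fixed function (Sridharan et al. 2008; Liu et al. 2017), and it suffices to cover the outputs of an algorithm on a double sample (Herbrich and Williamson 2002; Sachs et al. 2023). When $\kappa_0$ is large, no single small ball need contain the output. The new step is to place the output near the set of almost stationary points of the averaged objective, and to cover that set through its subgradients.

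Section 2 fixes the setting. Sections 3 and 4 give upper and lower bounds for arbitrary graphs, and Sect. 5 derives explicit rates for connected, undirected graphs. Section 6 lists open questions. The longer proofs are in the appendices.

## 2 Problem formulation

Let $G=(V,E,w)$ be a weighted graph with $n\ge2$ vertices and normalized Laplacian $\widetilde{\mathbf L}$, and let $\mathbf K=\widetilde{\mathbf L}^+$. Sections 3 and 4 use only that $\widetilde{\mathbf L}$ is symmetric and positive semi-definite, so they also cover the Laplacian of a directed graph. The column space $\mathcal H$ of $\mathbf K$, with $\|f\|^2=\mathbf f^T\widetilde{\mathbf L}\mathbf f$, is a reproducing kernel Hilbert space: $f(v)=\langle f,\mathbf K_v\rangle$.

The training sample $R$ consists of $m\ge2$ independent draws from a distribution $\mathcal D$ on $V\times[0,M]$. For two examples $(v,y),(v',y')$, put $\Delta=|y-y'|$ and $t=\operatorname{sign}(y-y')(f(v)-f(v'))$. The ranking loss, hinge loss and $\gamma$ loss ($\gamma>0$) are

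$$\ell=\Delta\big(\mathbf I_{\{t<0\}}+\tfrac12\mathbf I_{\{t=0\}}\big),\qquad \ell_{\mathsf h}=(\Delta-t)_+,\qquad \ell_\gamma=\min\{\Delta,(\Delta-t/\gamma)_+\}.$$

We write $\mathrm{er}_{\mathcal D}$ and $\mathrm{er}^\gamma_{\mathcal D}$ for the expectations of $\ell$ and $\ell_\gamma$ on an independent pair. We write $\widehat{\mathrm{er}}^{\mathsf h}_R$ and $\widehat{\mathrm{er}}^\gamma_R$ for the averages of $\ell_{\mathsf h}$ and $\ell_\gamma$ over the $\binom m2$ pairs in $R$. Agarwal (2010) takes the labels in $R$ to be distinct; we also allow ties, which have loss zero. The algorithm returns

$$f_R=\arg\min_{f\in\mathcal H}\big[\widehat{\mathrm{er}}^{\mathsf h}_R(f)+\lambda\|f\|^2\big].$$

With $\kappa_0=\max_vK_{vv}$, Agarwal (2010, Theorem 2) states that with probability at least $1-\delta$,

$$\mathrm{er}_{\mathcal D}(f_R)<\widehat{\mathrm{er}}^\gamma_R(f_R)+\frac{32\kappa_0}{\gamma\lambda m}+\Big(\frac{16\kappa_0}{\gamma\lambda}+M\Big)\sqrt{\frac{2\ln(1/\delta)}m}.\tag{1}$$

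Like the stability argument behind (1), we work with

$$\mathrm{gap}(R)=\mathrm{er}^\gamma_{\mathcal D}(f_R)-\widehat{\mathrm{er}}^\gamma_R(f_R).$$

Since $\ell\le\ell_\gamma$, we always have $\mathrm{er}_{\mathcal D}(f_R)\le\widehat{\mathrm{er}}^\gamma_R(f_R)+\mathrm{gap}(R)$.

Let $\mu$ be the marginal of $\mathcal D$ on $V$, and let $\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of the matrix $(\sqrt{\mu_u\mu_v}K_{uv})$. Define

$$T_k(\mu)=\sum_{j>k}\nu_j,\qquad \kappa_k=\max_\mu T_k(\mu),\qquad \Lambda=\gamma\lambda M.$$

As $T_0(\mu)=\sum_v\mu_vK_{vv}$, this agrees with the earlier definition of $\kappa_0$. The letters $C,c$ denote positive absolute constants whose values may change.

## 3 Generalization on arbitrary graphs

Our main result has the form of Hoeffding's inequality for a finite class, with a truncated determinant in place of the size of the class.

**Theorem 1** (Spectral Generalization Bound for Graph Ranking) *For all $G,\mathcal D,m,\lambda,\gamma$ and all $0<\varepsilon\le1$,*

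$$\mathbf P\big(|\mathrm{gap}(R)|>CM\varepsilon\big)\le7e^{-m\varepsilon^2}\prod_{j=1}^n\Big(1+\min\Big\{\frac{\varepsilon\nu_j}{\Lambda},\frac1\varepsilon\Big\}\Big).$$

The proof is in Appendix A. Without the truncation at $1/\varepsilon$, the logarithm of the product is an analogue of the information gain of Srinivas et al. (2010). Splitting the product at index $k$ gives the following.

**Corollary 1** (Discarding $k$ Eigenvalues) *Let $0\le k\le m$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$|\mathrm{gap}(R)|\le C\left(\frac{T_k(\mu)}{\gamma\lambda m}+M\sqrt{\frac{k\ln(em/k)+\ln(2/\delta)}m}\right),$$

*where $k\ln(em/k)$ is read as $0$ when $k=0$.*

*Proof* Take $\varepsilon=2T_k(\mu)/(\Lambda m)+\sqrt{2(k\ln(em/k)+\ln(7/\delta))/m}$. As $|\mathrm{gap}(R)|\le M$, we may assume $\varepsilon\le1$. For $k\ge1$ we have $1+1/\varepsilon\le em/k$. The logarithm of the product is therefore at most $k\ln(em/k)+\varepsilon T_k(\mu)/\Lambda\le m\varepsilon^2-\ln(7/\delta)$. □

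Up to constants, the case $k=0$ already implies (1) and the later stability bounds of Sect. 1 for this algorithm. Taking $k>0$ can improve them by a power of $n$.

One could also split the spectrum within a uniform bound over the ball $\|f\|^2\le M/\lambda$, which contains $f_R$. The usual Rademacher estimate then charges $M\sqrt{x/\gamma}$ to the remaining directions, where $x=T_k(\mu)/(\Lambda m)$. Corollary 1 charges $Mx$.

## 4 Lower bounds on arbitrary graphs

Define

$$\varepsilon_G=\min\Big\{1,\ \min_{k\ge1}\max\Big\{\sqrt{\frac km},\frac{\kappa_{k-1}}{\Lambda m}\Big\}\Big\}\in[m^{-1/2},1].$$

By Corollary 1, for every $\mathcal D$, with probability at least $1-\delta$,

$$|\mathrm{gap}(R)|\le CM\Big(\varepsilon_G\sqrt{\ln(e/\varepsilon_G)}+\sqrt{\ln(2/\delta)/m}\Big).\tag{2}$$

The converse below holds for the same algorithm on any given graph.

**Theorem 2** (Lower Bound for Every Graph) *Let $G,m,\lambda,M$ be arbitrary and let $0<\gamma\le1$.*

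(i) *For some $\mathcal D$, with probability at least $c$,*
$$\mathrm{gap}(R)\ge cM\min\{\varepsilon_G,(\ln m)^{-1/2}\}.$$

(ii) *If $\varepsilon_G\ge2/\sqrt m$, then for some $\mathcal D$, with probability at least $1/2$,*
$$\mathrm{er}_{\mathcal D}(f_R)-\widehat{\mathrm{er}}^\gamma_R(f_R)\ge c\gamma M\varepsilon_G^3.$$

The proof, given in Appendix B, uses at most three label values. Part (i) matches (2), at constant confidence, to within a factor $O(\sqrt{\ln m})$. Part (ii) concerns exactly the difference bounded in (1). Together with (2), it immediately determines when any bound of that form can vanish.

**Corollary 2** (Criterion for Generalization) *Fix $0<\gamma\le1$, and let $G,\lambda,M$ vary as $m\to\infty$. Then*

$$\sup_{\mathcal D}\mathbf P\big(\mathrm{er}_{\mathcal D}(f_R)>\widehat{\mathrm{er}}^\gamma_R(f_R)+\zeta M\big)\to0\quad\text{for every }\zeta>0$$

*if and only if $\varepsilon_G\to0$.*

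## 5 Generalization on connected, undirected graphs

Let $G$ be connected and undirected, with maximum weighted degree $d$, minimum edge weight $w_{\min}$ and unweighted diameter $\rho$. Agarwal (2010, Theorem 3) showed that $\kappa_0\le\rho d/w_{\min}$. For $\kappa_k$, the diameter is replaced by $\rho_k$, the least radius at which $k$ balls cover $V$. Unweighted graphs are taken to be simple.

**Theorem 3** (Covering Radius Bound) *For $1\le k\le n$, we have $\kappa_k\le\rho_kd/w_{\min}$. Moreover, $\kappa_k\le CB/(k+1)^q$ for all $k\ge0$, where one may take*

- (a) $B=nd/w_{\min}$ *and $q=1$ in general;*
- (b) $B=n^2$ *and $q=2$ if $G$ is unweighted;*
- (c) $B=n$ *and $q=1$ if $G$ is unweighted and regular.*

For uniform $\mu$, the corresponding bounds on $T_k(\mu)$ in (b) and (c) follow from the eigenvalue estimates of Lyons and Oveis Gharan (2018). Appendix C treats arbitrary $\mu$ and derives the following rates, which have no logarithmic factors in $m$ or $n$.

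**Corollary 3** (Sharp Rates for Connected, Undirected Graphs) *With $B,q$ as in Theorem 3, let $\varepsilon_*=\big(B/(\Lambda m^{q+1})\big)^{1/(2q+1)}$. For every $\mathcal D$, with probability at least $1-\delta$,*

$$|\mathrm{gap}(R)|\le CM\big(\varepsilon_*+\sqrt{\ln(2/\delta)/m}\big).$$

*Conversely, suppose $\gamma\le1$, $16\le m\le n$ and $\varepsilon_*\le(\ln m)^{-1/2}$. Each of the classes* (b) *and* (c) *contains an $n$-vertex graph on which, for some $\mathcal D$, $\mathrm{gap}(R)\ge cM\varepsilon_*$ with probability at least $c$.*

For fixed $\gamma,\lambda,M$, the worst-case sample sizes at which the bounds tend to zero compare as follows.

| Connected graphs | Agarwal (2010) | Later stability bounds | Corollary 3 |
|---|---|---|---|
| Unweighted | $m\gg n^4$ | $m\gg n^2$ | $m\gg n^{2/3}$ |
| Unweighted, regular | $m\gg n^2$ | $m\gg n$ | $m\gg n^{1/2}$ |

## 6 Conclusion

We have shown that the sequence $\kappa_0\ge\kappa_1\ge\cdots$ determines the worst-case generalization gap of graph ranking on every graph, up to a factor $O(\sqrt{\ln m})$. Stability analysis uses only the first term of this sequence.

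Three questions remain open. First, we do not know whether the logarithm in (2) is ever needed. Second, our lower bounds use tied labels, and better upper bounds may hold when labels are almost surely distinct. Finally, the near-matching lower bound concerns the gap of the $\gamma$ loss. For the smaller difference $\mathrm{er}_{\mathcal D}-\widehat{\mathrm{er}}^\gamma_R$, we have determined when it vanishes, but not its exact rate.

## Appendix A: Proof of Theorem 1

Put $N=m\varepsilon^2$. We may assume that $N\ge1$ and that the product in the theorem is at most $e^N$, since otherwise the claim is trivial. We bound the failure probability by $7e^{-N}$.

Draw $2m$ independent examples $z_{i,\pm}$ and an independent uniform $\sigma\in\{\pm\}^m$. Then $R=(z_{i,\sigma_i})_i$ and $R'=(z_{i,-\sigma_i})_i$ are independent samples. Let $\mathcal P$ be the set of the $4\binom m2$ unordered pairs of examples with different indices $i$. Write $\mathrm{av}_\sigma$ for the average over the quarter of these pairs that lie in $R$.

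Rescale by $f=\sqrt{\gamma M\varepsilon/\lambda}\,g$ and $x_v=\sqrt{\varepsilon/\Lambda}\,\mathbf K_v$, so that $f(v)=\gamma M\langle g,x_v\rangle$. The nonzero eigenvalues of $\mathbf E[x_v\otimes x_v]$ are the nonzero numbers among $\varepsilon\nu_j/\Lambda$. For $e=\{(v,y),(v',y')\}\in\mathcal P$, put

$$g_e=\operatorname{sign}(y-y')\langle g,x_v-x_{v'}\rangle,\qquad c_e=|y-y'|/M,$$

and let

$$H_\sigma(g)=\mathrm{av}_\sigma(c_e/\gamma-g_e)_+,\qquad \Psi_\sigma(g)=\mathrm{av}_\sigma\min\{c_e,(c_e-g_e)_+\}.$$

The rescaled output $g_\sigma$ minimizes $H_\sigma+\varepsilon\|\cdot\|^2$, and $\Psi_\sigma(g_\sigma)=\widehat{\mathrm{er}}^\gamma_R(f_R)/M$.

**Lemma 1** *With probability at least $1-e^{-N}$ over the double sample, there is an orthogonal decomposition $\mathcal H=U\oplus W$, not depending on $\sigma$, with the following property. Let $P$ be the projection onto $W$, and let $S$ be the average of $Px_v\otimes Px_v$ over the $2m$ examples. Then*

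$$S\preceq I/\varepsilon,\qquad \dim U\cdot\ln(1+1/\varepsilon)+\ln\det(I+S)\le2N.$$

*Proof* Let $U_0$ be spanned by the eigenvectors of $\mathbf E[x_v\otimes x_v]$ with eigenvalue above $1/\varepsilon$. Define $S_0$ like $S$, using the projection onto $U_0^\perp$. Let $\mathsf e_j$ denote the $j$th elementary symmetric function of the eigenvalues. Expanding in Gram determinants by the Cauchy–Binet formula gives

$$\mathbf E\,\mathsf e_j(S_0)=\binom{2m}j\frac{j!}{(2m)^j}\,\mathsf e_j(\mathbf ES_0)\le\mathsf e_j(\mathbf ES_0).$$

Hence $\mathbf E\det(I+S_0)\le\det(I+\mathbf ES_0)$. By Markov's inequality, $(1+1/\varepsilon)^{\dim U_0}\det(I+S_0)\le e^{2N}$ with probability at least $1-e^{-N}$. Obtain $U$ by adding to $U_0$ the eigenvectors of $S_0$ with eigenvalue above $1/\varepsilon$. □

Fix such a double sample, so that only $\sigma$ is random. On $W$, define $\|h\|_*^2=\langle h,(I+S)h\rangle$. A *pair average* is a function $\Phi_\sigma(h)=\mathrm{av}_\sigma\phi_e(h_e)$ with fixed 1-Lipschitz functions $\phi_e$. A bar denotes expectation over $\sigma$.

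**Lemma 2** *Let $\Phi_\sigma$ be a pair average and $Z=\Phi_\sigma-\bar\Phi$. Fix $g\in W$, $r>0$ and $p\ge N$. With probability at least $1-e^{-p}$,*

$$\sup_{\|h-g\|_*\le r}|Z(h)-Z(g)|\le C_0r\sqrt{p/m}.$$

*If the $\phi_e$ take values in $[0,1]$, then also $|Z(g)|\le2\sqrt{p/m}$ with probability at least $1-e^{-p}$.*

*Proof* As in Hoeffding (1963), write $\Phi_\sigma$ as an average over all matchings of $\{1,\dots,m\}$ with $m'=\lfloor m/2\rfloor$ edges. Each matching contributes a mean of $m'$ independent terms. For the second claim, Hoeffding's argument gives $\mathbf P(|Z(g)|>t)\le2e^{-2m't^2}$, which suffices.

For the first claim, Minkowski's and Markov's inequalities reduce the task to bounding the $L_p$ norm of the supremum for one matching. By symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), this is at most $4r/m'$ times the $L_p$ norm of $\|\sum_l\eta_lb_l\|$. Here the $\eta_l$ are independent signs, and $b_l=(I+S)^{-1/2}P(x_v-x_{v'})$ for the $l$th selected pair.

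The selected pairs are disjoint, so

$$\sum_lb_l\otimes b_l\preceq4mS(I+S)^{-1}.$$

The right side has operator norm at most $4m$ and trace at most $4m\ln\det(I+S)\le8mN$. Comparing the signs with Gaussian variables and using Gaussian concentration, the $L_p$ norm of $\|\sum_l\eta_lb_l\|$ is at most $C(\sqrt{mN}+\sqrt{mp})$. □

The next lemma is the main step.

**Lemma 3** *For every $a\ge1$ there is $b$, depending only on $a$, such that the following holds. Let $F_\sigma=\Phi_\sigma+\varepsilon\|\cdot\|^2$ on $W$, where $\Phi_\sigma$ is a pair average with convex $\phi_e$. There is a set $\mathcal N\subset W$, not depending on $\sigma$, with $|\mathcal N|\le e^{12N}$, such that with probability at least $1-e^{-aN}$, every $h$ with $F_\sigma(h)\le\min F_\sigma+\varepsilon$ is within $\|\cdot\|_*$-distance $3b$ of $\mathcal N$.*

*Proof* Let $\mathcal B$ and $\mathcal E$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$ in $W$. The polar $\mathcal E^\circ$ has semi-axes $\sqrt{1+s_j}$, where the $s_j$ are the eigenvalues of $S$. Its projection on the directions with $s_j\le1$ lies in $\sqrt2\mathcal B$. By comparison of volumes, its projection on the other directions has a 1-net of size at most

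$$\prod_{s_j>1}3\sqrt{1+s_j}\le\det(I+S)^3\le e^{6N}.$$

Thus $e^{6N}$ translates of $2\mathcal B$ cover $\mathcal E^\circ$. Applying $(I+S)^{-1/2}$ shows that $e^{6N}$ translates of $2\mathcal E$ cover $\mathcal B$.

Let $\mathcal S$ be the set of points at which $\bar F$ has a subgradient in $b\varepsilon\mathcal E^\circ$. Since $\bar F$ is $2\varepsilon$-strongly convex, the map $z\mapsto\arg\min(\bar F-\langle z,\cdot\rangle)$ is $1/(2\varepsilon)$-Lipschitz. It maps $b\varepsilon\mathcal E^\circ$ onto $\mathcal S$. Hence $\mathcal S$ is covered by $e^{6N}$ translates of $b\mathcal B$, and so by $e^{12N}$ translates of $2b\mathcal E$. Let $\mathcal N$ be the set of their centers.

Apply Lemma 2 at every center with $r=3b$ and $p=(a+12)N$. With probability at least $1-e^{-aN}$, the oscillation of $F_\sigma-\bar F$ on each of these balls of radius $3b$ is at most $6C_0b\sqrt{a+12}\,\varepsilon$. Choose $b$ so that this is less than $(b^2-1)\varepsilon$.

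Now let $F_\sigma(h)\le\min F_\sigma+\varepsilon$. In the manner of Ekeland (1974), let $g$ minimize $\bar F+b\varepsilon\|\cdot-h\|_*$. The optimality condition gives $g\in\mathcal S$, so it suffices to show $\|h-g\|_*\le b$.

Suppose not. Following a standard convexity argument (van de Geer 2002), take $g'$ on the segment from $g$ to $h$ with $\|g'-g\|_*=b$. Minimality of $g$ gives $\bar F(g')-\bar F(g)\ge b^2\varepsilon$. Convexity gives

$$F_\sigma(g')\le\max\{F_\sigma(g),F_\sigma(h)\}\le F_\sigma(g)+\varepsilon.$$

Both $g$ and $g'$ lie within $3b$ of the same center, which contradicts the oscillation bound. □

It remains to discretize $U$, on which the eigenvalues may be arbitrarily large. For $h\in W$, the average of $h_e^2$ over $\mathcal P$ is at most $4\langle h,Sh\rangle$, so

$$\mathrm{av}_\sigma h_e^2\le16\|h\|^2/\varepsilon.\tag{3}$$

If $h$ minimizes $H_\sigma(u+\cdot)+\varepsilon\|\cdot\|^2$ over $W$ for some $u\in U$, comparison with $0$ gives $\varepsilon\|h\|^2\le\mathrm{av}_\sigma|h_e|$. Therefore

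$$\|h\|\le4\varepsilon^{-3/2}.\tag{4}$$

**Lemma 4** *There is a set $\mathcal U\subset U$ with $|\mathcal U|\le e^{C_1N}$ and the following property. For each $u\in U$ there is $u'\in\mathcal U$ such that, for all $\sigma$ and all $h\in W$ satisfying* (4)*, replacing $u$ by $u'$ changes each of $H_\sigma(u+h)-H_\sigma(u)$ and $\Psi_\sigma(u+h)$ by at most $\varepsilon/2$.*

*Proof* Let $Q=2048\varepsilon^{-5}$, let $[\cdot]$ denote clipping to $[-Q,Q]$, and put

$$D_e=\big|[u_e]-[u'_e]\big|+\big|[u_e-c_e/\gamma]-[u'_e-c_e/\gamma]\big|.$$

Suppose $|h_e|\le Q/2$. The hinge increment for the pair $e$ is a 1-Lipschitz function of $u_e-c_e/\gamma$, and clipping this argument does not change it. The same holds for the term of $\Psi_\sigma$ as a function of $u_e$. So each term changes by at most $D_e$.

If instead $|h_e|>Q/2$, each term changes by at most $|h_e|\le2h_e^2/Q$. By (3) and (4), these pairs contribute at most $\varepsilon/4$ in total. It therefore suffices to make the average of $D_e$ over $\mathcal P$ at most $\varepsilon/16$.

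A class of $[0,1]$-valued functions of pseudo-dimension $k$ has $L_1$ covering number at scale $t\le1$ at most $e(k+1)(2e/t)^k$ (Haussler 1995). Our two clipped classes are monotone transforms of affine spaces of dimension at most $k=\dim U$, so their pseudo-dimensions are at most $k$. Partition $U$ by a cover of each class at scale $\varepsilon/64$, and take one point from each cell of the common refinement. The logarithm of the number of cells is at most $C(1+k\ln(1+1/\varepsilon))\le C_1N$. □

*Proof of Theorem 1* For every $u'\in\mathcal U$, apply Lemma 3 to $H_\sigma(u'+\cdot)$ with $a=C_1+1$. At every resulting center, apply both parts of Lemma 2 to $\Psi_\sigma(u'+\cdot)$ and $\Psi_{-\sigma}(u'+\cdot)$, with $r=3b$ and $p=(C_1+13)N$. All these conclusions hold together with probability at least $1-5e^{-N}$.

Write $g_\sigma=u+h$ with $u\in U$ and $h\in W$, and take $u'$ from Lemma 4. By orthogonality, $h$ minimizes $H_\sigma(u+\cdot)+\varepsilon\|\cdot\|^2$ over $W$. Applying Lemma 4 at $h$ and at the minimizer for $u'$ shows that $h$ is within $\varepsilon$ of optimal for $H_\sigma(u'+\cdot)+\varepsilon\|\cdot\|^2$. Thus $h$ is within $3b$ of a center, and both $\Psi_{\pm\sigma}(u'+h)$ are within $C\varepsilon$ of $\bar\Psi(u'+h)$. By Lemma 4 again,

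$$|\Psi_\sigma(g_\sigma)-\Psi_{-\sigma}(g_\sigma)|\le C\varepsilon.$$

Finally, remove the conditioning. We have $\Psi_{-\sigma}(g_\sigma)=\widehat{\mathrm{er}}^\gamma_{R'}(f_R)/M$, and $R'$ is independent of $f_R$. By Hoeffding's inequality for U-statistics, this is within $2\varepsilon$ of $\mathrm{er}^\gamma_{\mathcal D}(f_R)/M$ except with probability $e^{-N}$. Including Lemma 1, the failure probabilities sum to at most $7e^{-N}$. □

## Appendix B: Proof of Theorem 2

We first find vertices on which random signs can be interpolated cheaply. The argument uses volume sampling (Deshpande et al. 2006; Avron and Boutsidis 2013).

**Lemma 5** *If $1\le k<m\varepsilon_G^2$, some set $A$ of $k$ vertices has an invertible principal submatrix $\mathbf K_A$ with $\operatorname{tr}\mathbf K_A^{-1}\le k/(\Lambda m\varepsilon_G)$.*

*Proof* The definition of $\varepsilon_G$ gives $\kappa_{k-1}\ge\Lambda m\varepsilon_G$. Take $\mu$ attaining $\kappa_{k-1}$ and put $\mu^A=\prod_{v\in A}\mu_v$. The elementary symmetric functions of the $\nu_j$ satisfy $\mathsf e_k=\sum_{|A|=k}\mu^A\det\mathbf K_A$ and $k\,\mathsf e_k\ge\mathsf e_{k-1}\kappa_{k-1}>0$. Summing over invertible $\mathbf K_A$ and using Cramer's rule,

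$$\sum_A\mu^A\det\mathbf K_A\cdot\operatorname{tr}\mathbf K_A^{-1}\le\sum_{|A|=k}\mu^A\sum_{v\in A}\det\mathbf K_{A\setminus v}\le\mathsf e_{k-1}.$$

So some $A$ has $\operatorname{tr}\mathbf K_A^{-1}\le\mathsf e_{k-1}/\mathsf e_k\le k/\kappa_{k-1}$. □

Each $u\in\mathbb R^A$ has an interpolant in $\mathcal H$ with squared norm $u^T\mathbf K_A^{-1}u$.

*Proof of part (i)* Let $\varepsilon_0=\min\{\varepsilon_G,(\ln m)^{-1/2}\}$ and $k=\lfloor\eta m\varepsilon_0^2\rfloor$, where $\eta$ is a small absolute constant fixed at the end.

If $k<1/\eta$, then $\varepsilon_0\le2/(\eta\sqrt m)$. Put all mass on one vertex, with label $M$ with probability $1/4$ and label $0$ otherwise. Then

$$\mathrm{gap}(R)=M\Big(\frac38-\frac{2X(m-X)}{m(m-1)}\Big),\qquad X\sim\mathrm{Bin}(m,1/4).$$

This is at least $cM/\sqrt m$ with probability at least $c$: use the central limit theorem for large $m$, and the event $X=0$ for bounded $m$.

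Now suppose $k\ge1/\eta$. Put $\theta=\sqrt{k/m}$ and $a=\gamma M/2$, and take $A$ from Lemma 5. Let $\mathcal D$ be uniform on $A\times\{y_1,y_2,y_3\}$, where $(y_1,y_2,y_3)=(0,a,M)$. Below, $O(\cdot)$ and $o(\cdot)$ are meant in probability as $\eta\to0$, uniformly in all other parameters. Note that $m/k\ge\eta^{-1}\ln m$, $\theta=o(1)$ and $m^{-1/2}=o(\theta)$.

*Step 1: the sample.* Let $p_{vj}$ be the empirical frequency of $(v,y_j)$. Put $\xi_{vj}=p_{vj}-1/(3k)$, $S_v=p_{v3}-p_{v1}$ and $s_v=\operatorname{sign}S_v$, breaking ties by fair coins. Variance calculations and a Chernoff bound give

$$k\sum_{v,j}\xi_{vj}^2=O(\theta^2),\qquad\sum_v\xi_{vj}=o(\theta),\qquad\max_{v,j}|\xi_{vj}|=o(1/k).\tag{5}$$

By the central limit theorem, $kS_v/\theta$ converges in law to a centered normal variable of variance $2/3$. So for each fixed $\zeta>0$,

$$\mathbf P(|S_v|\le\zeta\theta/k)\le\zeta+o(1).\tag{6}$$

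Let $Y=\sum_v|S_v|$, which is $O(\theta)$ by (5). Taking $\zeta=1/10$ and using Markov's inequality, $Y\ge\theta/20$ with probability at least $4/5-o(1)$.

Exchanging $y_1$ and $y_3$ at one vertex preserves the law of the sample. The $s_v$ are therefore independent fair signs, independent of $(\xi_{v2},\xi_{v1}+\xi_{v3})_{v\in A}$. Hence

$$\sum_vs_v=o(k),\qquad\sum_vs_v\xi_{v2}=o(\theta),\qquad\sum_vs_v(\xi_{v1}+\xi_{v3})=o(\theta).\tag{7}$$

The interpolant $f^*$ of $as/2$ satisfies

$$\mathbf E\,\lambda\|f^*\|^2=\tfrac14\lambda a^2\operatorname{tr}\mathbf K_A^{-1}\le\frac{a\theta^2}{8\varepsilon_G}\le\sqrt\eta\,a\theta.$$

*Step 2: $f_R$ is close to $f^*$ up to an additive constant.* For $u=f|_A/a$, the identity $x_+=x+(-x)_+$ gives

$$\widehat{\mathrm{er}}^{\mathsf h}_R(f)=\text{const}+\frac{2ma}{m-1}\Big(J(u)-\sum_vb_vu_v\Big),$$

where

$$J(u)=\sum_{v,v'}\sum_{i>j}p_{vi}p_{v'j}\Big(u_v-u_{v'}-\frac{y_i-y_j}a\Big)_+,\qquad b_v=\sum_{v',i,j}\operatorname{sign}(i-j)p_{vi}p_{v'j}.$$

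We have $\sum_vb_v=0$. By (5), $b_v=\frac23S_v+o(\theta/k)$ uniformly in $v$, so $\max|b_v|=o(1/k)$ and $k\sum b_v^2=O(\theta^2)$. Distinct labels differ by at least $a$, so $J(s/2)=0$.

Let $u=f_R|_A/a$. Comparing $f_R$ with $f^*$ gives the right inequality below. Keeping only $(i,j)=(2,1)$ gives the left one, with probability tending to one:

$$\frac1{10k^2}\sum_{v,v'}(u_v-u_{v'}-1)_+\le J(u)\le\sum_vb_v(u_v-s_v/2)+o(\theta).\tag{8}$$

Shift $u$ to have median zero, which affects neither (8) nor the losses. Let $\bar u$ be $u$ clipped to $[-1,1]$. Pairing each clipped entry with the entries on the other side of the median gives $J(u)\ge(40k)^{-1}\sum_v|u_v-\bar u_v|$. Thus $|\sum_vb_v(u_v-\bar u_v)|\le J(u)/2$ with probability tending to one, and

$$0\le J(u)/2\le\sum_vb_v(\bar u_v-s_v/2)+o(\theta)=O(\theta).\tag{9}$$

Let $t_-$ and $t_+$ be the $\lceil\theta^{1/4}k\rceil$th smallest and largest entries of $\bar u$. By (8) and (9), $\theta^{1/2}(t_+-t_--1)_+=O(\theta)$. Let $\tilde u$ be $\bar u$ clipped to $[t_-,t_-+1]$. This changes at most $2\theta^{1/4}k$ entries by at most $2$, and all others by $O(\theta^{1/2})$. Hence $k^{-1}\sum_v(\tilde u_v-\bar u_v)^2=o(1)$.

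Put $t_0=t_-+1/2$, so that $|\tilde u_v-t_0|\le1/2$. By (9), Cauchy–Schwarz and $\sum b_v=0$,

$$-o(\theta)\le\sum_vb_v(\tilde u_v-t_0-s_v/2)=-\tfrac23\sum_v|S_v|\,|\tilde u_v-t_0-s_v/2|+o(\theta).$$

With (6), this gives $k^{-1}\sum_v|\tilde u_v-t_0-s_v/2|=o(1)$. Also $k^{-1}\sum_v|u_v-\bar u_v|=O(\theta)$. Setting $\omega_v=\min\{1,|u_v-t_0-s_v/2|\}$, we conclude that $k^{-1}\sum_v\omega_v^2=o(1)$.

*Step 3: the gap.* Define

$$\Gamma(f)=\sum_{v,i,v',j}\Big(\frac1{9k^2}-p_{vi}p_{v'j}\Big)\ell_\gamma\big(f,(v,y_i),(v',y_j)\big).$$

Then $\mathrm{gap}(R)=\Gamma(f_R)+O(M/m)$. The losses of $f_R$ and $f^*$ on a pair differ by at most $M(\omega_v+\omega_{v'})$. With probability tending to one, each coefficient in $\Gamma$ has absolute value at most $(|\xi_{vi}|+|\xi_{v'j}|)/k$. By (5) and Cauchy–Schwarz, $\mathrm{gap}(R)=\Gamma(f^*)+o(M\theta)$.

The loss of $f^*$ is $\Delta-\min\{\Delta,M/2\}$ if the higher label is at a vertex with $s=+1$ and the lower at a vertex with $s=-1$. Otherwise it is $\Delta$. By (5), the term $\Delta$ contributes $o(M\theta)$ to $\Gamma(f^*)$.

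By (5) and (7), the set $\{(v,y_j):s_v=\pm1\}$ has true mass $1/6+o(1)$, and its empirical mass exceeds its true mass by $\pm(j-2)Y/4+o(\theta)$. Therefore

$$\Gamma(f^*)=2\sum_{i>j}\min\{y_i-y_j,M/2\}\frac{(i-j)Y}{24}+o(M\theta)\ge\frac{MY}8-o(M\theta).$$

For a small enough absolute $\eta$, we obtain $\mathrm{gap}(R)\ge M\theta/200$ with probability at least $1/2$. Since $\theta\ge\sqrt{\eta/2}\,\varepsilon_0$, the claim follows. □

*Proof of part (ii)* Let $k=\lceil m\varepsilon_G^2/2\rceil$, so that $2\le k<m\varepsilon_G^2$. Take $A$ from Lemma 5 and fix $v_0\in A$. Put $a=\gamma M\varepsilon_G/32$ and $p=(k-1)/(32m)$. Let $\mathcal D$ give mass $1-p$ to $(v_0,a)$ and spread the rest uniformly on $(A\setminus v_0)\times\{0,2a\}$. Every $f$ has $\mathrm{er}_{\mathcal D}(f)\ge p(1-p)a\ge pa/2$.

Let $f^*$ interpolate the value $y-a$ at each vertex of $A\setminus v_0$ sampled exactly once, and $0$ elsewhere on $A$. Each vertex of $A\setminus v_0$ is sampled with probability at most $1/32$, and the nonzero values have independent fair signs. So

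$$\mathbf E\,\lambda\|f^*\|^2\le\lambda a^2\operatorname{tr}\mathbf K_A^{-1}/32\le pa/16.$$

The hinge loss of a pair is at most the sum of its two residuals $|y-a-f^*(v)|$. A residual is zero unless its example lies at a repeated vertex of $A\setminus v_0$. This has probability at most $p/32$, and the residual is then $a$. Hence $\mathbf E\,\widehat{\mathrm{er}}^{\mathsf h}_R(f^*)\le pa/16$.

Since $\ell_\gamma\le\ell_{\mathsf h}$ for $\gamma\le1$, optimality of $f_R$ gives $\mathbf E\,\widehat{\mathrm{er}}^\gamma_R(f_R)\le pa/8$. By Markov's inequality, with probability at least $1/2$ the difference in (ii) is at least $pa/4\ge c\gamma M\varepsilon_G^3$. □

## Appendix C: Proofs of Theorem 3 and Corollary 3

Write $f(v)=\sqrt{d_v}\,g(v)$, where $d_v$ is the weighted degree. Then $\mathbf f^T\widetilde{\mathbf L}\mathbf f=\sum w(u,v)(g(u)-g(v))^2$, summed over unordered edges.

*Proof of Theorem 3* For nonempty $A\subseteq V$, let $P_A$ be the projection onto $\{f\in\mathcal H:f|_A=0\}$, which has codimension at most $|A|$. Let $r(v,A)$ be the effective resistance from $v$ to $A$, that is, the supremum of $g(v)^2$ over $g$ vanishing on $A$ with energy at most one. Ky Fan's principle, applied to $\sum_v\mu_v\mathbf K_v\otimes\mathbf K_v$, gives

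$$T_{|A|}(\mu)\le\sum_v\mu_v\|P_A\mathbf K_v\|^2\le\sum_v\mu_vd_v\,r(v,A).\tag{10}$$

Cauchy–Schwarz along a shortest path gives $r(v,A)\le\operatorname{dist}(v,A)/w_{\min}$. This proves the first claim.

Suppose every ball of radius $t$ has at least $n/k$ vertices. A maximal set with pairwise distances above $2t$ then has at most $k$ elements, so $\rho_k\le2t$. By connectivity we may take $t=\lfloor n/k\rfloor$. Thus $\rho_k\le2n/k$, which gives (a) for $k\ge1$.

In an unweighted $d$-regular graph, a ball of radius $t$ has at least $\min\{n,td/3\}$ vertices, because the neighborhoods of every third vertex on a shortest path are disjoint. In this case $\rho_k\le2+6n/(kd)$.

For unweighted $G$, let $A$ be the union of $k$ covering centers and a uniformly random $k$-subset of $V$. If $v$ has $X_v$ neighbors in the random subset, then $r(v,A)\le\min\{\rho_k,1/X_v\}\le2\rho_k/(X_v+1)$. Vandermonde's identity gives

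$$\mathbf E\frac{d_v+1}{X_v+1}=\binom nk^{-1}\sum_{x\ge0}\binom{d_v+1}{x+1}\binom{n-d_v}{k-x}\le\frac{n+1}{k+1}\le\frac nk.$$

Averaging (10) yields $\kappa_{2k}\le2\rho_kn/k\le4n^2/k^2$, as needed for (b).

For (c), if $d\le n/k$ then $\kappa_k\le\rho_kd\le8n/k$. Otherwise $\rho_k\le8$, and $\kappa_{2k}\le16n/k$.

The remaining indices follow from monotonicity, from $\kappa_k=0$ for $k\ge n$, and from $\kappa_0\le\rho d/w_{\min}\le2\rho_1d/w_{\min}$. □

*Proof of Corollary 3* We have $\nu_j\le2\kappa_{\lfloor j/2\rfloor}/j\le CB/j^{q+1}$. The logarithm of the product in Theorem 1 is therefore at most

$$\int_0^\infty\ln\Big(1+\frac{C\varepsilon B}{\Lambda t^{q+1}}\Big)dt\le C\Big(\frac{\varepsilon B}\Lambda\Big)^{1/(q+1)}.$$

This is at most $m\varepsilon^2/2$ once $\varepsilon\ge C\varepsilon_*$. Take $\varepsilon=C\varepsilon_*+\sqrt{2\ln(7/\delta)/m}$; the upper bound is trivial if this exceeds one.

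For the converse, by Theorem 2(i) it suffices to find $G$ with $\varepsilon_G\ge c\varepsilon_*$. This is automatic if $\varepsilon_*<4/\sqrt m$. Otherwise let $k=\lfloor m\varepsilon_*^2/16\rfloor\in[1,n/16]$. If $0=\beta_1<\beta_2\le\cdots$ are the eigenvalues of $\widetilde{\mathbf L}$, the uniform marginal gives $\kappa_{k-1}\ge k/(n\beta_{2k})$.

For (c), take the cycle. Here $\beta_{2k}=1-\cos(2\pi k/n)$, so $\kappa_{k-1}\ge cn/k$.

For (b), let $l=\lfloor n/(4k)\rfloor$. Attach to a hub $2k$ paths of $l$ edges, each ending in its own clique of $l$ vertices. Attach the unused vertices to the hub as leaves. For each arm, let $g$ rise linearly from $0$ to $1$ along the path, equal $1$ on the clique, and vanish elsewhere. Its energy is $1/l$, and $\sum_vd_vg(v)^2\ge l(l-1)$. These $2k$ functions have disjoint, non-adjacent supports. Hence $\beta_{2k}\le2/l^3$ and $\kappa_{k-1}\ge cn^2/k^2$.

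In both cases $\kappa_{k-1}\ge cB/k^q$. By monotonicity of the two terms defining $\varepsilon_G$,

$$\varepsilon_G\ge\min\Big\{1,\sqrt{\frac km},\frac{\kappa_{k-1}}{\Lambda m}\Big\}\ge c\varepsilon_*.\qquad\square$$

## References

Agarwal, S. (2010). Learning to rank on graphs. *Machine Learning*, *81*, 333–357.

Agarwal, S., & Niyogi, P. (2009). Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research*, *10*, 441–474.

Avron, H., & Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, *34*.

Bartlett, P. L., Bousquet, O., & Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, *33*.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, *2*, 499–526.

Bousquet, O., Klochkov, Y., & Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. In *Conference on learning theory*.

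Deshpande, A., Rademacher, L., Vempala, S., & Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, *2*.

Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, *47*.

Feldman, V., & Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on learning theory*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, *69*.

Herbrich, R., & Williamson, R. C. (2002). Algorithmic luckiness. *Journal of Machine Learning Research*, *3*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*.

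Johnson, R., & Zhang, T. (2007). On the effectiveness of Laplacian normalization for graph semi-supervised learning. *Journal of Machine Learning Research*, *8*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Berlin: Springer.

Lei, Y., Ledent, A., & Kloft, M. (2020). Sharper generalization bounds for pairwise learning. In *Advances in neural information processing systems* (Vol. 33).

Liu, T., Lugosi, G., Neu, G., & Tao, D. (2017). Algorithmic stability and hypothesis complexity. In *International conference on machine learning*.

Lyons, R., & Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. *International Mathematics Research Notices*. arXiv:1211.0589.

Nguyen-Cung, T., & Nguyen, B. T. (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Nguyen-Cung, T., & Nguyen, B. T. (2026b). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.

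Rejchel, W. (2012). On ranking and generalization bounds. *Journal of Machine Learning Research*, *13*.

Sachs, S., van Erven, T., Hodgkinson, L., Khanna, R., & Şimşekli, U. (2023). Generalization guarantees via algorithm-dependent Rademacher complexity. arXiv:2307.02501.

Saha, A., Shivanna, R., & Bhattacharyya, C. (2018). How many pairwise preferences do we need to rank a graph consistently? arXiv:1811.02161.

Sridharan, K., Shalev-Shwartz, S., & Srebro, N. (2008). Fast rates for regularized objectives. In *Advances in neural information processing systems* (Vol. 21).

Srinivas, N., Krause, A., Kakade, S., & Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. In *International conference on machine learning*.

van de Geer, S. (2002). M-estimation using penalties or sieves. *Journal of Statistical Planning and Inference*, *108*.
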